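# The Learning Curve of Spectral Thompson Sampling on the Planar Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral Thompson Sampling (SpectralTS) is intended for graphs whose number of nodes $N$ far exceeds the horizon. On a sparse graph, its known guarantees are trivial in this regime. We ask what the algorithm actually earns there, and answer exactly for the two-dimensional torus with payoffs drawn from the algorithm's own Laplacian prior. For $\ln\ln N\ll\ln t\ll\sqrt{\ln N}$, the expected reward in round $t$ is asymptotic to $\ln^2t/(6\sqrt{2\pi})$, which does not depend on $N$. At $t=\exp\sqrt{\theta\ln N}$, the fraction of the initial regret that remains converges to $2\theta\sum_{k\ge1}ke^{-k^2\theta}$. We also show that SpectralTS is asymptotically optimal for reaching the best node, although another algorithm earns nearly the best payoff after polylogarithmically many rounds.

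## 1 Introduction

Thompson Sampling (TS) draws a payoff function from the posterior and plays its maximizer (Thompson 1933). Any knowledge about the arms that can be written as a prior therefore gives a bandit algorithm.

Frequentist guarantees for TS were obtained by Agrawal and Goyal (2012; 2013), and Bayesian ones by Russo and Van Roy (2014; 2016). Zhu, Duchi, and Van Roy (2026) sharpened the dependence on the prior. Singhvi, Zou, and Bhattacharjee (2026) found exact constants for high-dimensional Gaussian linear bandits. The general regret bounds become informative only when the horizon exceeds some dimension of the model.

In a *spectral bandit* (Valko et al. 2014; Kocák et al. 2020), the arms are the $N$ nodes of a graph and neighbors have similar payoffs. Kocák et al. (2014) introduced SpectralTS, whose prior precision is the regularized graph Laplacian. They bounded its regret by $\tilde O(d\sqrt{T\ln N})$, where $d$ is an effective dimension, with the aim of learning while $T<N$. If degrees and edge weights are bounded, however, $d$ is nearly as large as $T$ throughout that regime.

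*Does SpectralTS learn on such a graph anyway, and how fast?* We study the planar grid with periodic boundary, where the prior is the Gaussian free field. An unplayed node keeps a constant posterior variance, so the algorithm must approach the maximum of a function that it cannot estimate.

Our main contribution is the exact learning curve (Table 1). SpectralTS learns on the time scale $\exp(\Theta(\sqrt{\ln N}))$, which is shorter than every power of $N$. The curve is the mean first passage time of a Brownian excursion.

| Round $t$ | Expected reward, to leading order |
|---|---|
| $\ln\ln N\ll\ln t\ll\sqrt{\ln N}$ | $\ln^2t/(6\sqrt{2\pi})$ |
| $\ln t=\sqrt{\theta\ln N}$ | $\big(1-2\theta\sum_{k\ge1}ke^{-k^2\theta}\big)\ln N/\sqrt{2\pi}$ |
| $\ln t\gg\sqrt{\ln N}$ | $\ln N/\sqrt{2\pi}$, the optimum |

*Table 1: SpectralTS on the torus with $N$ nodes.*

The closest earlier work concerns trees. Chen (2015) proved that the path to the extremal particle of a branching random walk converges to a Brownian excursion. Ho and Maillard (2022) used such a limit to show that sampling the low-temperature Gibbs measure at depth $k$ takes $e^{\Omega(\sqrt k)}$ steps. Hu and Shi (2016) found a $\ln^2t$ law for randomly biased walks on trees. In one dimension, Grill, Valko, and Munos (2018) optimize a Brownian motion with polylogarithmically many evaluations. None of these works analyzes TS. Our main new step shows that TS advances as fast as the excursion allows, although it sees only noisy values at single nodes.

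## 2 Setting

Let $n$ be a power of two, and let $\mathcal V=(\mathbb Z/n\mathbb Z)^2$ be the torus with unit edge weights and Laplacian $\mathcal L$. We set
$$N=n^2,\qquad \Lambda=\mathcal L+I/N,\qquad G=\Lambda^{-1}.$$
The regularization $1/N$ has the order of the smallest nonzero eigenvalue of $\mathcal L$. We work in the node basis, which is a rotation of the spectral basis. Table 2 collects the notation.

The payoff function $f\sim\mathcal N(0,G)$ is drawn once, and $a^*$ is its maximizer. In round $t$, the learner picks a node $a(t)$ and observes
$$r(t)=f(a(t))+\varepsilon_t,$$
where the $\varepsilon_t$ are independent standard Gaussians. We write $\mathcal H_{t-1}$ for the history before round $t$, and $\mathbb E_t,\mathrm{Var}_t,\mathrm{Cov}_t$ for moments given $\mathcal H_{t-1}$. The cumulative regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(f(a^*)-f(a(t))\big).$$

| Symbol | Meaning |
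|---|---|
| $\ell$, $\gamma$ | $\ell=\ln N$ and $\gamma=\sqrt{8\pi}$ |
| $\sigma^2$ | prior variance $G(x,x)$ |
| $\hat f_t$, $G_t=B_t^{-1}$ | posterior mean and covariance of $f$ |
| $V_t(x)$ | explained variance $\sigma^2-G_t(x,x)$ |
| $\nu_t(x)$ | number of plays of $x$ before round $t$ |
| $u_D$ | average of a function $u$ over a set $D$ |

*Table 2: Notation.*

## 3 Algorithm

> **Algorithm 1: SpectralTS** (Kocák et al. 2014), with sampling scale $v=1$
>
> Set $B_1=\Lambda$ and $\hat f_1=0$. For $t=1,2,\dots$:
> 1. Draw $\tilde f\sim\mathcal N(\hat f_t,B_t^{-1})$.
> 2. Play $a(t)=\arg\max_y\tilde f(y)$ and observe $r(t)$.
> 3. Set $B_{t+1}=B_t+\delta_{a(t)}\delta_{a(t)}^\top$ and $\hat f_{t+1}=B_{t+1}^{-1}\sum_{i\le t}r(i)\delta_{a(i)}$.

Here $\delta_a$ is the indicator vector of $a$. Kocák et al. enlarge $v$ to obtain a frequentist bound. With $v=1$, the algorithm samples from the exact posterior.

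**Remark 1.** The eigenvalues of $\Lambda$ are below 9, so the effective dimension is at least $T/(18\ell)$ for $T<N$. Bayesian bounds based on information gain charge about $\sqrt{2\ell\,G_t(a(t),a(t))}$ per round, and then take the worst sequence of arms. For $T=N^{o(1)}$, evenly spaced arms keep these variances at $(1-o(1))\sigma^2$. The resulting bound is no better than the regret of uniformly random play.

**Definition 1.** The *regret profile* is given by $\Psi(0)=1$ and
$$\Psi(\theta)=2\theta\sum_{k=1}^\infty k\,e^{-k^2\theta}\qquad(\theta>0).$$

**Theorem 1.** *Let $N\to\infty$. If $t=t_N$ satisfies $\ln t/\ln\ln N\to\infty$, then SpectralTS has*
$$\mathbb E f(a(t))=(1+o(1))\,\frac{\ln N}{\sqrt{2\pi}}\left(1-\Psi\Big(\frac{\ln^2t}{\ln N}\Big)\right).$$
*Moreover, uniformly in $T\ge1$,*
$$\mathbb E\,\mathcal R(T)=\frac{T\ln N}{\sqrt{2\pi}}\left(\Psi\Big(\frac{\ln^2T}{\ln N}\Big)+o(1)\right).$$

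**Remark 2.** The Euler–Maclaurin formula gives $\Psi(\theta)=1-\theta/6+O(\theta^2)$ as $\theta\to0$, which yields the first row of Table 1. At $\theta=1,2,4,8$, the values of $\Psi$ are about $0.81$, $0.54$, $0.15$, and $0.005$.

## 4 Analysis

Throughout, $N$ is large and $c,C$ are positive absolute constants that may change between lines. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We fix any $\eta=\eta_N$ with
$$\eta/\ln\ell\to\infty,\qquad \eta\le\ln^2\ell,$$
so that $\ell^Ce^{-c\eta}$ is negligible. All estimates in the lemmas are uniform in the round.

### Preliminaries

The first five lemmas collect standard facts. The sixth is a short computation.

**Lemma 1.** *With $|x-y|$ the Euclidean distance on the torus,*
$$G(x,y)=\frac1{2\pi}\ln\frac n{1+|x-y|}+O(1).$$
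*In particular, $\sigma^2=\ell/(4\pi)+O(1)$, and*
$$\#\{y:G(x,y)\ge s\}\le CNe^{-4\pi s},\qquad \sum_ye^{4\pi G(x,y)}\le CN\ell.$$

This is the usual planar Green function estimate. It follows by integrating the heat kernel against $e^{-s/N}ds$ and applying the local central limit theorem (Lawler and Limic 2010).

**Lemma 2.** *The entries of $G_t$ are positive. With $\omega_t(y,z)=G_t(y,z)\nu_t(z)$,*
$$\frac1N\sum_zG_t(y,z)+\sum_z\omega_t(y,z)=1,\tag{1}$$
$$G(y,x)-G_t(y,x)=\sum_z\omega_t(y,z)G(z,x),\tag{2}$$
$$G_t(x,y)G_t(y,z)\le\sigma^2G_t(x,z).\tag{3}$$
*If $\nu_t(x)=0$, then $G_t(x,x)\ge1/5$.*

*Proof.* The matrix $B_t$ is an irreducible nonsingular M-matrix, which gives positivity. Equation (1) is $G_tB_t\mathbf 1=\mathbf 1$, and (2) is the resolvent identity. Deleting row and column $y$ leaves an M-matrix whose inverse has the nonnegative entries $G_t(x,z)-G_t(x,y)G_t(y,z)/G_t(y,y)$. This gives (3). Finally, $G_t(x,x)\ge1/B_t(x,x)$. ∎

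*Dyadic squares* are obtained from $\mathcal V$ by repeatedly splitting a square into four children. Let $\mathcal E_D(u)$ be the sum of $(u(y)-u(z))^2$ over the edges inside $D$. The $r\times r$ grid has spectral gap at least $4/r^2$, which gives the following Poincaré inequality.

**Lemma 3.** *If $D$ is a dyadic square and $D'$ is one of its children, then*
$$\frac1{|D|}\sum_{y\in D}(u(y)-u_D)^2\le\frac{\mathcal E_D(u)}4,\qquad |u_{D'}-u_D|\le\sqrt{\mathcal E_D(u)}.$$

**Lemma 4.** *Let $\phi$ be a centered Gaussian field on an $r\times r$ square, $r\le n$, with covariance $\frac1{2\pi}\ln\frac r{1+|y-z|}+O(1)$. Then*
$$\mathbb E\max\phi\ge\frac\gamma{2\pi}\ln r-C\ln\ln(16r),$$
*and w.o.p. $\max\phi\ge\frac\gamma{2\pi}\ln r-C\ln\ell$.*

*Proof.* Bounded $r$ is trivial. Ding, Roy, and Zeitouni (2017, Theorem 1.2) prove that $\sqrt{2\pi}\max\phi$ has mean $2\ln r-\frac34\ln\ln r+O(1)$ and is tight around its mean. By the inequality of Ehrhard (1983), $u\mapsto\Phi^{-1}(\mathbb P(\max\phi\le u))$ is concave, where $\Phi$ is the normal distribution function. As in Paouris and Valettas (2018), concavity turns tightness into the bound $\mathbb P(\max\phi\le\mathbb E\max\phi-C-u)\le e^{-cu^2}$. Take $u=\ln\ell$. ∎

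Apply this to $f$ on a square of side $n/2$, and use a union bound for the upper tail. We get
$$\max f=\gamma\sigma^2+O(\eta)\quad\text{w.o.p. and in expectation},\tag{4}$$
where $\gamma\sigma^2=\ell/\sqrt{2\pi}+O(1)$.

**Lemma 5.** *Condition a Brownian bridge to stay above a barrier made of a constant lower bound, possibly $-\infty$, and further lower bounds at finitely many interior times. Its law is stochastically increasing in the barrier and in the endpoints (Corwin and Hammond 2014, Lemmas 2.6 and 2.7). A bridge from $\epsilon$ to $\epsilon$ conditioned to stay positive converges weakly to the Brownian excursion as $\epsilon\downarrow0$ (Durrett, Iglehart, and Miller 1977).*

For a path $Z$ on $[0,\sigma^2]$, write
$$\overline Z(s)=\max_{[0,s]}Z,\qquad \tau_h(Z)=\inf\{s:Z(s)\ge h\}\wedge\sigma^2.$$
Let $\mathbf e$ be a Brownian excursion of length $\sigma^2$.

**Lemma 6.** *For $h>0$, $\ \mathbb E\tau_h(\mathbf e)=\sigma^2\big(1-\Psi(2h^2/\sigma^2)\big)$.*

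*Proof.* By scaling, take $\sigma=1$. Let $q_s(y)=y(2\pi s^3)^{-1/2}e^{-y^2/2s}$ be the density of the time at which Brownian motion from $y$ hits $0$. Let $q^h_s(y)$ be the same density restricted to paths that avoid $h$. The transition densities of the excursion give, for $0<y<h$,
$$\mathbb P(\tau_h>s,\ \mathbf e(s)\in dy)=2\sqrt{2\pi}\,q_s^h(y)\,q_{1-s}(y)\,dy.$$
Thus $\mathbb E\tau_h=2\sqrt{2\pi}J(1)$, where $J(u)=\int_0^h\int_0^uq^h_s(y)q_{u-s}(y)\,ds\,dy$. Its Laplace transform is
$$\int_0^\infty e^{-\beta^2u/2}J(u)\,du=\int_0^h\frac{\sinh\beta(h-y)}{\sinh\beta h}\,e^{-\beta y}\,dy=\frac1{2\beta}-h\sum_{k\ge1}e^{-2k\beta h}.$$
Inverting gives $J(u)=(8\pi u)^{-1/2}-h\sum_{k\ge1}q_u(2kh)$, and the claim follows. ∎

### Cumulative Regret Analysis

Seen from $a^*$, the field has a radial profile $W$, indexed by the covariance with $a^*$. The profile falls short of the line $\gamma s$ by approximately a Brownian excursion. We show that no algorithm gets past a shortfall of $h$ in much fewer than $e^{\gamma h}$ rounds, and that SpectralTS does not need many more. Its progress in round $t$ is therefore the first passage time to the level $\ln t/\gamma$. Finally, its expected reward is $\gamma$ times its expected progress.

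We begin with an exact version of the concentric decomposition of Biskup and Louidor (2018).

**Lemma 7.** *For each node $x$, we can write*
$$f(y)=W(G(x,y))+\chi(y),$$
*where $W$ is a standard Brownian motion on $[0,\sigma^2]$ and $\chi$ is an independent centered Gaussian field with $\chi(x)=0$.*

*Proof.* Put $g=G(x,\cdot)$ and $K(y,z)=g(y)\wedge g(z)$. It suffices to show $K\preceq G$.

Join every node by an edge of weight $1/N$ to an extra vertex at which all functions vanish. Let $c_e$ be the edge weights, and let $I_e$ be the interval between the values of $g$ at the ends of $e$. For almost every $s\in(0,\sigma^2)$,
$$\sum_{e:\,s\in I_e}c_e|I_e|=\mathbf 1_{\{g>s\}}^\top\Lambda g=1.$$
Hence, by Cauchy–Schwarz, every Lipschitz function $H$ with $H(0)=0$ satisfies
$$\|H\circ g\|_\Lambda^2\le\sum_ec_e|I_e|\int_{I_e}H'^2=\int_0^{\sigma^2}H'^2.$$
For a vector $\alpha$, choose $H(s)=\sum_y\alpha_y(g(y)\wedge s)$, so that $\int H'^2=\alpha^\top K\alpha$. Then
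$$\alpha^\top K\alpha=\alpha^\top(H\circ g)\le\|\alpha\|_G\,\|H\circ g\|_\Lambda\le\|\alpha\|_G\sqrt{\alpha^\top K\alpha}.\qquad∎$$

**Definition 2.** For a marked node $x$, the *shortfall* and the *progress* are
$$Z(s)=\gamma s-W(s),\qquad \kappa_t=\max_{i<t}G(x,a(i)),$$
with $\kappa_1=0$. Under $\mathbb P^*$, the marked node is $a^*$. Under $\mathbb Q$, it is uniform, and given $x$ the original law is reweighted by $e^{\gamma f(x)-4\pi\sigma^2}$.

The law $\mathbb Q$ is the spinal change of measure used for branching random walks (Lyons 1997). Under it, $Z$ is a standard Brownian motion, and $\chi$ is independent of $Z$ and has its original law.

**Lemma 8.** *An event that holds w.o.p. under $\mathbb Q$ holds w.o.p. under $\mathbb P^*$.*

*Proof.* If $f(x)\ge\gamma\sigma^2-C\ln\ell$, then $N^{-1}e^{\gamma f(x)-4\pi\sigma^2}\ge\ell^{-C'}$. Summing over $x$ gives
$$\mathbb P^*(E)\le\ell^{C'}\mathbb Q(E)+\mathbb P(\max f<\gamma\sigma^2-C\ln\ell).$$
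The last term is negligible by Lemma 4. ∎

In particular, w.o.p. under $\mathbb P^*$,
$$|Z(s)-Z(s')|\le\eta\quad\text{whenever }|s-s'|\le1.\tag{5}$$

**Lemma 9.** *Under $\mathbb P^*$, w.o.p. $\min Z\ge-C\eta$. For all $s$ and $h$, up to uniformly negligible errors,*
$$\mathbb P\big(\overline{\mathbf e}(s)\ge h+C\eta\big)\le\mathbb P^*\big(\overline Z(s)\ge h\big)\le\mathbb P\big(\overline{\mathbf e}(s)\ge h-C\eta\big).$$

*Proof.* Put $s_y=G(x,y)$ and $Y(s)=sf(x)/\sigma^2-W(s)$. For fixed $x$, the process $Y$ is a Brownian bridge independent of $(\chi,f(x))$. The event $a^*=x$ says that
$$Y(s_y)\ge b_y:=\chi(y)-(1-s_y/\sigma^2)f(x)\quad\text{for all }y\ne x.$$
Under $\mathbb P^*$ and given $(x,\chi,f(x))$, the process $Y$ is therefore a bridge conditioned on this barrier.

We now locate the barrier. Since $\chi(y)$ has variance $\sigma^2-s_y$, Lemma 1 gives
$$\sum_y\mathbb Q\big(\chi(y)>\gamma(\sigma^2-s_y)+\eta\mid x\big)\le e^{-\gamma\eta}\sum_ye^{-4\pi(\sigma^2-s_y)}\le C\ell e^{-\gamma\eta}.$$
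Next, consider the squares $x+[r,2r)^2$ for $r=1,2,4,\dots,n/4$. On each of them, $\sigma^2-s_y=\frac1{2\pi}\ln r+O(1)$, and the covariance $G(y,z)-s_y\wedge s_z$ of $\chi$ has the form required by Lemma 4. So w.o.p. each square contains a node with $\chi(y)\ge\gamma(\sigma^2-s_y)-\eta$.

By Lemma 8 and (4), w.o.p. under $\mathbb P^*$ we have $\max_yb_y\le C\eta$. We also have $b_y\ge-C\eta$ at a set of times $s_y$ whose gaps in $[0,\sigma^2]$ are bounded. Since $|Y-Z|\le C\eta$ by (4), the bound (5) gives $\min Y\ge-C_1\eta$ for some constant $C_1$. This proves the first claim.

When $\max_yb_y\le C\eta$, we raise the endpoints and then the barrier. Lemma 5 shows that $Y$ is stochastically dominated by $\mathbf e+C\eta$.

For the other direction, condition additionally on $\min Y\ge-C_1\eta$. On average, this changes the conditional law negligibly in total variation. Lowering the barrier and then the endpoints shows that the new law dominates that of $\mathbf e-C_1\eta$. The bound on $|Y-Z|$ completes the proof. ∎

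The next three lemmas hold for every algorithm. We use the standard fact that the posterior of $(f,W)$ is Gaussian and is computed as if the played nodes had been fixed in advance. For a linear functional $X$ of $(f,W)$, its posterior under $\mathbb Q(\cdot\mid x)$ has variance $\mathrm{Var}_tX$ and mean
$$M_t(X)=\mathbb E_tX+\gamma\,\mathrm{Cov}_t(X,f(x)).$$

**Lemma 10.** *Fix $t$, $x$, and $X$ with $\mathrm{Var}\,X\le\sigma^2$. Under $\mathbb Q(\cdot\mid x)$, w.o.p.*
$$|X-M_t(X)|\le\sqrt{\eta\,\mathrm{Var}_tX},\tag{6}$$
$$|M_t(X)-M_1(X)|\le\sqrt{\eta\,(1+\mathrm{Var}\,X-\mathrm{Var}_tX)}.\tag{7}$$

*Proof.* The first inequality is a Gaussian tail bound. For the second, put $\Delta_t=M_t(X)-M_1(X)$ and $b_t=\mathrm{Var}\,X-\mathrm{Var}_tX$. Given $\mathcal H_{i-1}$ and $a(i)$, the increment $\Delta_{i+1}-\Delta_i$ is centered Gaussian with variance $b_{i+1}-b_i$. Hence $\exp(\beta\Delta_t-\beta^2b_t/2)$ has mean one. Taking $\beta=\pm\sqrt{\eta/k}$, we get
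$$\mathbb Q\big(|\Delta_t|\ge\sqrt{\eta k},\ b_t\le k\mid x\big)\le2e^{-\eta/2}.$$
Sum over the integers $1\le k\le\sigma^2+1$. ∎

**Lemma 11.** *Fix $t$. Under $\mathbb P^*$, w.o.p. every $s\le\kappa_t$ satisfies*
$$\gamma Z(s)\le\ln t+C\eta,\qquad \mathrm{Var}_tW(s)\le C(\ln t+\eta).$$

*Proof.* The case $t=1$ is trivial. For $i<t$ and an integer $0\le k<\sigma^2$, let
$$E_{i,k}=\{\kappa_i\le k<G(x,a(i))\}$$
be the event that the progress first exceeds $k$ in round $i$.

For fixed $x$, the rewards observed before the progress exceeds $k$ involve only $\chi$, the noise, and $W$ on $[0,k]$. The pair $(\mathbf 1_{E_{i,k}},W(k))$ is thus independent of $f(x)-W(k)$. Integrating out this increment and using Lemma 1,
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{E_{i,k}}e^{\gamma Z(k)}\big]=\frac1N\sum_x\mathbb E\big[\mathbf 1_{E_{i,k}}e^{\gamma Z(k)+\gamma W(k)-4\pi k}\big]=\frac{e^{4\pi k}}N\,\mathbb E\sum_x\mathbf 1_{E_{i,k}}\le C.$$

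Under $\mathbb Q$ and given $(x,\mathcal H_{i-1},a(i))$, the variable $Z(k)$ is Gaussian with some mean $z$ and with variance $v=\mathrm{Var}_iW(k)$. The left side above equals $\mathbb E_{\mathbb Q}[\mathbf 1_{E_{i,k}}e^{\gamma z+4\pi v}]$. By Markov's inequality and a union bound over $(i,k)$, w.o.p.
$$\gamma z+4\pi v\le\ln t+\eta\quad\text{whenever }E_{i,k}\text{ occurs}.$$
For each $k$, the events $E_{i,k}$ are disjoint. So w.o.p. we also have $|Z(k)-z|\le\sqrt{\eta v}$ whenever $E_{i,k}$ occurs. Since $\gamma\sqrt{\eta v}\le2\pi v+\eta$ and posterior variances decrease with time,
$$\gamma Z(k)+2\pi\,\mathrm{Var}_tW(k)\le\ln t+2\eta\quad\text{for all integers }0\le k<\kappa_t.$$
We transfer this to $\mathbb P^*$ by Lemma 8 and use $Z\ge-C\eta$. To finish, note that each $s\le\kappa_t$ is within distance one of such a $k$, and apply (5) and $\mathrm{Var}_t(W(s)-W(k))\le1$. ∎

For the converse, we show that a small shortfall leaves a large weight on the nodes that are still correlated with $a^*$.

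**Definition 3.** The *weight* of $y$ and the *neighborhood* of $x$ are
$$w_t(y)=\frac1Ne^{\gamma\hat f_t(y)-4\pi V_t(y)},\qquad U_t(x)=\{y:G_t(x,y)\ge1/5\}.$$
We write $w_t(U)=\sum_{y\in U}w_t(y)$ and $\xi_t=\sqrt{\eta(\ln t+\eta)}$.

Since $Nw_t(y)=\mathbb E_te^{\gamma f(y)-4\pi\sigma^2}$, we have $\mathbb Ew_t(\mathcal V)=1$.

**Lemma 12.** *Fix $t$. Under $\mathbb P^*$, w.o.p. either $\nu_t(x)>0$ or*
$$\ln w_t(U_t(x))\ge-\gamma\overline Z(\kappa_t)-C\xi_t.$$

*Proof.* For a dyadic square $D\ni x$, put $j=\min_{y\in D}G(x,y)$. For $y\in D$, put $X_y=f(y)-W(j)$. By Lemmas 1 and 7,
$$|D|\ge cNe^{-4\pi j},\qquad \mathrm{Var}(f_D-W(j))=\mathrm{Var}f_D-j\le C,$$
$$\mathrm{Var}\,X_y=\sigma^2-j,\qquad M_1(X_y)=\gamma(G(x,y)-j)\ge0.$$
There are $O(\ell)$ such squares. By Lemma 10, Markov's inequality, and Lemma 8, the following hold w.o.p. for all of them:

- inequality (6) holds for $f(x)$ and for $W(j)$;
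- inequality (7) holds for $X_y$ at all but $|D|/8$ nodes $y\in D$.

We assume these events, together with (4), (5), and the event of Lemma 11. The rest of the proof is deterministic.

Suppose first that $G_t(x,x)<16$. By (4) and (6), $\hat f_t(x)\ge\gamma\sigma^2-C\eta$, and so $w_t(x)\ge e^{-C\eta}$. This suffices, because $\overline Z\ge0$ and an unplayed $x$ belongs to $U_t(x)$. From now on, let $G_t(x,x)\ge16$.

**Choosing the square.** Let $u=G_t(x,\cdot)\wedge16$. Truncation shrinks values and edge differences without reversing their signs. Therefore
$$u^\top B_tu\le u^\top B_tG_t\delta_x=16.$$
By (1), $u_{\mathcal V}\le1$, while $u(x)=16$. By Lemma 3, the averages of $u$ over consecutive dyadic squares containing $x$ differ by at most 4. Hence one of these squares, which we now call $D$, has $u_D\in[6,10]$.

The variance of $u$ over $D$ is at most 4. By Chebyshev's inequality, the set
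$$S=\{y\in D:1\le G_t(x,y)\le16\}\subseteq U_t(x)$$
has at least $3|D|/4$ elements. Applying (1) and (2) at any $y\in S$ gives $j\le\kappa_t+16$. Consequently,
$$v:=\mathrm{Var}_tW(j)\le C(\ln t+\eta),\qquad Z(j)\le\overline Z(\kappa_t)+16\eta.\tag{8}$$

**Bounding the explained variance.** By (2), $V_t(y)=\sum_z\omega_t(y,z)G(z,y)$. By (3), $\omega_t(y,z)\le\sigma^2\omega_t(x,z)$ for $y\in S$. Jensen's inequality, (1), and Lemma 1 then give
$$\sum_{y\in S}e^{4\pi V_t(y)}\le N+\sigma^2\sum_z\omega_t(x,z)\sum_ye^{4\pi G(z,y)}\le CN\ell^2.$$
So $V_t(y)\le j+\eta$ at all but $CN\ell^2e^{-4\pi(j+\eta)}\le|D|/8$ nodes of $S$.

**Bounding the posterior mean.** Let $\psi(y)=\mathrm{Cov}_t(f(y),W(j))$. The joint posterior covariance of $f$ and $W(j)$ is positive semidefinite, so $\psi^\top B_t\psi\le v$. Also,
$$\psi_D=v+\mathrm{Cov}_t(f_D-W(j),W(j))\le v+C\sqrt v.$$
By Lemma 3 and Chebyshev's inequality, $\psi(y)\le v+C\sqrt v$ at all but $|D|/8$ nodes of $D$.

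After removing the three exceptional sets, at least $3|D|/8$ nodes of $S$ remain. Each of them satisfies
$$\mathrm{Var}\,X_y-\mathrm{Var}_tX_y=V_t(y)-j+2\psi(y)-v\le C(\ln t+\eta).$$
Hence, by (6) and (7),
$$\hat f_t(y)=M_t(W(j))+M_t(X_y)-\gamma G_t(x,y)\ge W(j)-C\xi_t.$$
Summing the weights of these nodes, we obtain
$$w_t(S)\ge c\,e^{-4\pi j}\,e^{\gamma W(j)-4\pi j-C\xi_t}=c\,e^{-\gamma Z(j)-C\xi_t}.$$
The claim follows from (8). ∎

We now use the defining property of TS, as in Russo and Van Roy (2014). Given $\mathcal H_{t-1}$, the nodes $a(t)$ and $a^*$ are independent and have the same law $p_t$.

**Lemma 13.** *Run SpectralTS and fix $T$. Under $\mathbb P^*$, w.o.p. either $a^*$ is played before round $T$ or*
$$\gamma\overline Z(\kappa_T)\ge\ln T-C\xi_T.$$

*Proof.* Round $t$ reduces $G_t(y,y)$ by $G_t(y,a(t))^2/(1+G_t(a(t),a(t)))$. Taking $y=a^*$ and telescoping, we get
$$\sum_{t=1}^TG_t(a^*,a(t))^2\le\sigma^2(1+\sigma^2).\tag{9}$$

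Put $\rho=e^\eta/T$. Let $A_t$ be the set of unplayed nodes $y$ with $w_t(U_t(y))\ge\rho$, which is determined by $\mathcal H_{t-1}$. Choose a maximal family $y_1,\dots,y_k\in A_t$ with disjoint neighborhoods. Then $k\le w_t(\mathcal V)/\rho$. Split $A_t$ into $k$ classes by assigning each node to some $y_i$ whose neighborhood meets its own.

Two nodes $y,y'$ in the same class are joined by a chain of four steps, each with covariance at least $1/5$. Three applications of (3) give $G_t(y,y')\ge5^{-4}\sigma^{-6}$. Given the history, $a^*$ and $a(t)$ fall in a common class with probability at least $p_t(A_t)^2\rho/w_t(\mathcal V)$. Thus
$$\mathbb E_t\big[G_t(a^*,a(t))^2\big]\ge c\,\ell^{-6}\rho\,\frac{p_t(A_t)^2}{w_t(\mathcal V)}.$$
By Cauchy–Schwarz and $\mathbb Ew_t(\mathcal V)=1$,
$$\mathbb P(a^*\in A_t)^2\le\mathbb E\big[p_t(A_t)^2/w_t(\mathcal V)\big].$$
Together with (9), this gives $\sum_{t\le T}\mathbb P(a^*\in A_t)^2\le C\ell^8/\rho$. Some deterministic $t\le T$ therefore has $\mathbb P(a^*\in A_t)^2\le C\ell^8e^{-\eta}$, which is negligible.

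Apply Lemma 12 at this $t$. Then w.o.p. either $a^*$ has been played, or $\eta-\ln T>-\gamma\overline Z(\kappa_t)-C\xi_t$. Both $\kappa_t$ and $\xi_t$ are nondecreasing in $t$, so the lemma follows. ∎

**Proof of Theorem 1.** Choose $\eta=\min(\ln^2\ell,\sqrt{\ln t\,\ln\ell})$, so that $\eta\le\xi_t=o(\ln t)$. Put $\theta=\ln^2t/\ell$.

If $a^*$ has been played, then $\kappa_t=\sigma^2$. Hence Lemmas 11 and 13 give, w.o.p. under $\mathbb P^*$,
$$\tau_{h_-}(Z)\le\kappa_t\le\tau_{h_+}(Z),\qquad h_\pm=\frac{\ln t}\gamma\pm C\xi_t.$$
We integrate Lemma 9 over $s$ to replace $Z$ by $\mathbf e$, and then apply Lemma 6. The resulting levels $h$ satisfy $2h^2/\sigma^2=(1+o(1))\theta$.

The function $1-\Psi$ is continuous and positive on $(0,\infty)$. It behaves as $\theta/6$ at zero and tends to one at infinity. A relative error $o(1)$ in its argument thus causes a relative error $o(1)$ in its value, and
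$$\mathbb E^*\kappa_t=(1+o(1))\,\sigma^2(1-\Psi(\theta))\asymp\min(\ln^2t,\ell).\tag{10}$$

Next, we pass from the progress to $\bar V_t=\mathbb EV_t(a^*)$. For fixed $x$ and fixed played nodes, $f(x)-W(\kappa_t)$ is independent of $W(\kappa_t)$ and the rewards. Therefore
$$\kappa_t-V_t(x)=\mathrm{Var}_tW(\kappa_t).$$
By Lemma 11, $\bar V_t=\mathbb E^*\kappa_t-O(\ln t)$. So $\bar V_t$ has the asymptotics (10) when $\ln t\le\ell^{2/3}$. For larger $t$, it has them because $\bar V_t$ is nondecreasing and at most $\sigma^2$.

Finally, the TS property gives
$$\mathbb Ef(a(t))=\mathbb E\hat f_t(a(t))=\mathbb E\hat f_t(a^*).$$
For $X=f(x)$, we have $M_t(X)-M_1(X)=\hat f_t(x)-\gamma V_t(x)$. We apply (7) and Lemma 8. The exceptional event contributes $o(1)$ by Cauchy–Schwarz, since $\mathbb E\max_y\hat f_t(y)^2\le\mathbb E\max_yf(y)^2\le C\ell^2$. This yields
$$\mathbb Ef(a(t))=\gamma\bar V_t+O\Big(\sqrt{\eta(1+\bar V_t)}\Big).\tag{11}$$
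As $\eta=o(\bar V_t)$, the first claim follows.

With $\eta=\ln^2\ell$, equation (11) holds for every $t$. By the monotonicity of $\bar V_t$, it shows that $\mathbb Ef(a(t))=o(\ell)$ for $\ln t\le\ell^{1/4}$. Combining this with the first claim and (4), we get, uniformly in $t$,
$$\mathbb E\big[f(a^*)-f(a(t))\big]=\frac\ell{\sqrt{2\pi}}\big(\Psi(\ln^2t/\ell)+o(1)\big).$$
The rounds $t\le T/\ell$ contribute $O(T)$ to the regret. In the remaining rounds, $|\ln t-\ln T|=o(\sqrt\ell)$. Since $u\mapsto\Psi(u^2)$ is uniformly continuous, summing over $t$ proves the second claim. ∎

## 5 Comparison with Other Algorithms

We compare SpectralTS with other algorithms on two tasks: reaching the best node and earning a high payoff. On the first task, it is asymptotically optimal.

**Theorem 2.** *Fix $\theta>0$ and let $T=\lceil\exp\sqrt{\theta\ln N}\,\rceil$. The probability that SpectralTS plays $a^*$ before round $T$ converges to*
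$$\sum_{k\in\mathbb Z}(1-2k^2\theta)\,e^{-k^2\theta}.$$
*For every other algorithm, the upper limit of this probability is at most the same value.*

*Proof.* Take $\eta=\ln^2\ell$. By Lemma 11, w.o.p. an algorithm plays $a^*$ before round $T$ only if $\gamma\max Z\le\ln T+C\eta$. By Lemma 13, w.o.p. SpectralTS does so whenever $\gamma\max Z<\ln T-C\xi_T$. By Lemma 9, the probabilities of both conditions converge to $\mathbb P(\max\mathbf e\le\sigma\sqrt{\theta/2})$. This probability is the stated series (Chung 1976). ∎

On the second task, it is far from optimal. The competitor adapts the idea of searching a renormalized tree (Karp and Pearl 1983; Addario-Berry and Maillard 2020).

**Theorem 3.** *For every $\epsilon\in(0,1)$, some algorithm has expected reward at least $(1-\epsilon-o(1))\ln N/\sqrt{2\pi}$ in every round after the first $(\ln N)^{C/\epsilon}$.*

*Proof.* Let $b_1=\lceil2\log_2\ell\rceil$, $b_2=\lceil b_1/\epsilon\rceil$, and $b=b_1+b_2$. Start from $D=\mathcal V$. At each stage, consider the descendants of $D$ that are $b$ generations below it, or its single nodes if fewer generations remain. Estimate the average payoff of each from $\lceil\ell^4\rceil$ uniformly random plays in it, and move to the best estimate. Once a single node is reached, play it forever.

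The descent takes at most $\ell^{C/\epsilon}$ rounds. W.o.p. $\max|f|\le\ell$, and then by sub-Gaussian concentration all the estimates are within 1 of the truth.

For a dyadic square $D$ of side at least $2^b$, define
$$Y_D=4^{-b_1}\sum_{D'}\max_{D''\subset D'}(f_{D''}-f_{D'}),$$
where $D'$ and $D''$ range over the descendants $b_1$ and $b$ generations below $D$. Then $\max_{D''}f_{D''}\ge f_D+Y_D$. Averaging the estimate of Lemma 1 shows that each field $(f_{D''}-f_{D'})_{D''\subset D'}$ satisfies Lemma 4 with $r=2^{b_2}$. Hence
$$\mathbb EY_D\ge\frac{\gamma\ln2}{2\pi}\,b_2-C\ln b_2.$$

By Lemma 3, $|u_{D''}-u_{D'}|\le b_2\sqrt{\mathcal E_{D'}(u)}$ for every function $u$. The squares $D'$ are disjoint, so by Cauchy–Schwarz $Y_D$ is Lipschitz in $f$ for the norm $\|\cdot\|_\Lambda$, with constant $b_22^{-b_1}\le1/\ell$. Gaussian concentration gives $\mathbb P(Y_D<\mathbb EY_D-1)\le e^{-\ell^2/2}$, which permits a union bound over all dyadic squares.

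W.o.p., each of the $\lfloor(\log_2n)/b\rfloor$ full stages therefore raises the average payoff by at least $\mathbb EY_D-3$, and a final partial stage loses at most 2. The initial average $f_{\mathcal V}$ is a standard Gaussian, and $b_2/b\ge1-\epsilon$. The total gain is thus at least $(1-\epsilon-o(1))\ell/\sqrt{2\pi}$. The exceptional event contributes $o(1)$ to the expectation by Cauchy–Schwarz. ∎

At $T=\exp((\ln N)^{1/3})$, for example, SpectralTS has the same regret as uniformly random play to leading order. The Bayes-optimal regret at that horizon is a vanishing fraction of it.

## 6 Conclusion

We determined the learning curve of SpectralTS on the planar torus, in a regime where bounds based on effective dimension or information gain are trivial. The reward grows as $\ln^2t$ and saturates along the profile $\Psi$ when $\ln t$ is of order $\sqrt{\ln N}$. This pace is the cost of aiming at the exact maximizer: SpectralTS reaches it as early as any algorithm can, while nearly optimal nodes are available much sooner.

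The results are asymptotic, average over the prior, and concern the exact posterior. The learning curve for other sampling scales $v$, and for sparse graphs whose Green function is not logarithmic, remains open.
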